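# Existence of Finite or Countable Smyth-minimal Stable Classes in Probabilistic Deductive Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Subrahmanian proved that every probabilistic deductive database with negation has a stable class, and proposed the Smyth-minimal stable classes as one of two intended meanings. We strengthen their theorem by showing that a Smyth-minimal class always exists, provided countably infinite classes are admitted. The class can be taken finite unless there is an infinite descending sequence of classes of sizes $2m_1, 2m_2,\ldots$, where each $m_i$ is odd and properly divides the next. Consequently, finite classes suffice when negation compares at most one interval endpoint with a variable bound. We show that they need not suffice with two such endpoints, and that every computable sequence of sizes of this form occurs. Finally, for databases with rational affine annotations clipped to $[0,1]$, we prove that the existence of a finite Smyth-minimal class is $\Sigma^1_1$-complete.

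## 1 Introduction

General probabilistic programs, or gp-programs, derive probability intervals for formulas and may draw conclusions from the failure of such derivations. Ng and Subrahmanian [7, 8] gave them a semantics modelled on stable models [5]. As a stable formula function may fail to exist, they turned to the stable classes of Baral and Subrahmanian [1]. Their existence theorem [7, Theorem 2] says that no gp-program lacks a non-empty stable class.

However, the meaning of a program in [7] is given by the classes that are minimal in the Hoare ordering or in the Smyth ordering. The usual proof of the existence theorem supplies a Hoare-minimal class. It says nothing about the Smyth ordering, which is the one that retains all stable formula functions. Annotation variables range over the real numbers, so a finite program can have infinitely many classes, and it is not clear that any of them is minimal.

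In this paper we settle the question by analysing how one periodic orbit of an anti-monotonic operator can lie below another. We prove that every gp-program has a Smyth-minimal stable class that is either finite or a countably infinite antichain. The argument applies to every anti-monotonic operator on a complete lattice. The definition in [7] admits only finite classes, and we show that under this restriction the Smyth-minimal semantics is undefined for some programs. Thus the infinite alternative cannot be omitted.

Section 2 recalls the necessary definitions. Section 3 proves the existence theorem and gives a syntactic condition under which finite classes suffice. Section 4 shows that both results are sharp. Section 5 treats programs with affine annotations and determines how hard it is to tell whether a finite Smyth-minimal class exists. Section 6 compares our results with earlier work, and Section 7 concludes.

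## 2 Background: Gp-programs and Stable Classes

The first two definitions summarize the framework of [7]. The language has a finite Herbrand base $B$. A *basic formula* is a conjunction of atoms or a disjunction of atoms.

**Definition 1** 1) An *annotation* is a pair $[\rho_1,\rho_2]$ of terms built from constants in $[0,1]$, annotation variables, and *annotation functions*, which are computable maps $[0,1]^n\to[0,1]$.

2) A *gp-program* is a finite set of clauses
$$F_0:\mu_0\leftarrow F_1:\mu_1\wedge\ldots\wedge F_n:\mu_n\wedge\neg(G_1:\nu_1)\wedge\ldots\wedge\neg(G_m:\nu_m),$$
where the $F_i,G_j$ are basic formulas, the $\mu_i,\nu_j$ are annotations, and the annotation variables of the head occur in the body. In a ground instance, annotation variables are replaced by real numbers in $[0,1]$. □

We call a real function computable if it can be evaluated to any prescribed precision. Section 3 makes no use of computability.

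**Definition 2** 1) A *formula function* assigns a closed, possibly empty, subinterval of $[0,1]$ to each ground basic formula. We write $h\le h'$ if $h(F)\supseteq h'(F)$ for all $F$.

2) Let $Q$ be a set of ground clauses without negation. Collect the heads $F:\alpha$ of those clauses whose body literals $F_i:\alpha_i$ all satisfy $h(F_i)\subseteq\alpha_i$. Consider the probability distributions on $2^B$ that give each collected $F$ a probability in its $\alpha$. Then $T_Q(h)(G)$ is the interval of probabilities that these distributions give to $G$.

3) For a gp-program $P$, the set $ff(P,h)$ is obtained by keeping the ground instances in which every negated literal $\neg(G:\beta)$ has $h(G)\not\subseteq\beta$, and erasing their negated literals. Put $\mathcal{SF}_P(h)=lfp(T_{ff(P,h)})$. Fixpoints of $\mathcal{SF}_P$ are called *stable formula functions*. □

We use three facts from [7]: the formula functions form a complete lattice, $T_Q$ is monotonic, and $\mathcal{SF}_P$ is anti-monotonic. We also use Tarski's theorem [12] that the fixpoints of a monotonic operator on a complete lattice form a non-empty complete lattice.

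**Definition 3** Let $\Gamma$ be an anti-monotonic operator on a complete lattice. For a program $P$, take $\Gamma=\mathcal{SF}_P$.

1) A *stable class* is a non-empty set $C$ with $\Gamma(C)=C$.

2) A *cycle* is the orbit of a periodic point. A *line* is a set of distinct elements $z_j$, $j\in\mathbb Z$, with $\Gamma z_j=z_{j+1}$.

3) A class $D$ *lies below* a class $C$, written $D\sqsubseteq C$, if for each $w\in D$ there is $c\in C$ with $w\le c$. This is the ordering $\le_{\mathbf{smyth}}$ of [7].

4) A stable class $C$ is *Smyth-minimal* if it is inclusion-minimal and every cycle below $C$ equals $C$. □

Cycles are exactly the finite inclusion-minimal stable classes, and lines are also inclusion-minimal. Part 4 is therefore the condition of [7, Definition 16]. Our only departure from [7] is that, as in [13], a stable class may be infinite. The Smyth-minimal classes of [7] are precisely our *finite* Smyth-minimal classes.

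**Example 1** The following program is part of [7, Example 11]:
$$a:[1,1]\leftarrow\neg(b:[1,1]),\qquad b:[1,1]\leftarrow\neg(a:[1,1]).$$
The least fixpoint of $\mathcal{SF}_P^2$ lies on a cycle that alternates between deriving neither atom and deriving both. This cycle is not Smyth-minimal, since each of the two stable formula functions forms a class below it. □

## 3 Existence of Smyth-minimal Classes

Throughout this section $\Gamma$ is an anti-monotonic operator on a complete lattice. It permutes its periodic points. The inverse permutation $\Gamma^{-1}$ is also anti-monotonic, because on two points with a common even period $n$ it agrees with $\Gamma^{n-1}$.

**Lemma 1** Let $C,D$ be stable classes.

1) If $D\sqsubseteq C$, then every $w\in D$ satisfies $c\le w\le c'$ for some $c,c'\in C$. Conversely, if $D$ is a cycle and one of its members has this property, then $D\sqsubseteq C$.

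2) If $C$ is inclusion-minimal and an antichain, then $D\sqsubseteq C$ implies $D=C$.

3) If $x$ is periodic, $j$ is even, and $x$ is comparable with $\Gamma^jx$, then $x=\Gamma^jx$. Hence no cycle contains a chain of three elements, and cycles of odd size are antichains.

4) The relation $\sqsubseteq$ is antisymmetric on cycles.

**Proof** 1) Write $w=\Gamma v$ with $v\in D$, and take $c''\in C$ above $v$. Then $\Gamma c''\le w$. For the converse, $\Gamma$ preserves the property of lying between two members of $C$.

2) Part 1 gives $D\subseteq C$, and inclusion-minimality gives equality.

3) The sequence $x,\Gamma^jx,\Gamma^{2j}x,\ldots$ is monotone and periodic, so it is constant. Among three members $\Gamma^ix$ of a cycle, two have exponents of the same parity. In a cycle of odd size all exponents can be taken even.

4) Suppose $C\sqsubseteq D\sqsubseteq C$ and $c$ is maximal in $C$. Then $c\le w\le c'$ with $w\in D$ and $c'\in C$, so $c=w$. Cycles that meet are equal. □

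**Definition 4** 1) A cycle is *bottomless* if no finite Smyth-minimal class lies below it.

2) A cycle $C$ is *tight* if no cycle $D\ne C$ below $C$ has size dividing $|C|$. □

Every cycle below a bottomless cycle is bottomless. By Lemma 1, a bottomless cycle is not an antichain. Thus it has even size and contains an element $w$ with $w<\Gamma^kw$ for some odd $k$.

**Lemma 2** Below every bottomless cycle $C$ there is a tight cycle.

**Proof** Let $n=|C|$. The fixpoints of $\Gamma^n$ form a complete lattice $L_n$, and odd powers of $\Gamma$ are anti-automorphisms of $L_n$. For odd $k$ with $0<k<n$, put
$$U_k=\{x\in L_n\mid x\le\Gamma^kx\},$$
and let $U$ be the union of these finitely many sets.

A non-empty chain in $U$ has a cofinal subchain inside one $U_k$. If $x,x'$ belong to this subchain and $x''$ is the larger of them, then
$$x\le x''\le\Gamma^kx''\le\Gamma^kx'.$$
The supremum $s$ of the subchain in $L_n$ therefore satisfies $s\le\inf_{x'}\Gamma^kx'=\Gamma^ks$. So $s\in U$, and Zorn's lemma applies.

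Choose $c\in C\cap U$ and a maximal $x\in U$ above $c$, say $x\in U_k$. Since $c\le x\le\Gamma^kx\le\Gamma^kc$, the cycle $C'$ of $x$ lies below $C$.

Let $D\sqsubseteq C'$ be a cycle whose size divides $|C'|$, and hence $n$. As $D$ is bottomless, it contains some $w\in U$. Lemma 1 gives $\Gamma^ix\le w$ for some $i$. If $i$ is odd, then $\Gamma^{i+k}x\le\Gamma^ix$, so we may assume that $i$ is even. Then $\Gamma^i$ is an order automorphism of $U$, and $\Gamma^ix$ is maximal in $U$. Thus $w=\Gamma^ix$ and $D=C'$. □

The next lemma is the central step. It shows that a descent below a tight cycle can continue indefinitely in only one way.

**Lemma 3** Let $C$ be a tight bottomless cycle, and let $D\ne C$ be a cycle below it. Then $|C|=2m$ with $m$ odd, and:

i) for every $w\in D$ there is $c\in C$ such that $c<v<\Gamma^mc$ for all $v\in D$ comparable with $w$;

ii) if $w\in D$ is comparable with $\Gamma^jw$, equality included, then $m$ divides $j$;

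iii) $|C|$ is a proper divisor of $|D|$.

**Proof** Let $n=|C|$, which is even, and let $w\in D$. The operator $\Gamma^n$ permutes the finitely many elements $\Gamma^{ni}w$, so their infimum $a$ satisfies $\Gamma^na\le a$. Every fixpoint of $\Gamma^n$ below $w$ is below $a$. By Tarski's theorem on $\{z\mid z\le a\}$, there is a greatest fixpoint $w^-$ of $\Gamma^n$ below $w$. Dually, there is a least fixpoint $w^+$ of $\Gamma^n$ above $w$. Both depend monotonically on $w$.

Put $E(w)=\{w^-,w^+\}$. Since $\Gamma$ is an anti-automorphism of the ordered set of periodic points, and permutes the fixpoints of $\Gamma^n$,
$$E(\Gamma w)=\Gamma E(w).\tag{1}$$

By Lemma 1 there are $c,c'\in C$ with $c\le w\le c'$. Hence $c\le w^-\le w^+\le c'$. The cycles of $w^-$ and $w^+$ thus lie below $C$, and their sizes divide $n$. Tightness gives $w^-,w^+\in C$. As $w\notin C$, we have $w^-<w<w^+$.

If $v\le w$ in $D$, then $v^-\le w^-<w^+$ and $v^-<v^+\le w^+$. Since $C$ has no chain of three elements,
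$$E(v)=E(w)\quad\text{whenever }v,w\in D\text{ are comparable}.\tag{2}$$

Now take $w\in D$ and an odd $k$ with $w<\Gamma^kw$. By (1) and (2), $\Gamma^k$ maps $E(w)$ onto itself. It reverses order, so it exchanges $w^-$ and $w^+$. Therefore $n$ divides $2k$. It follows that $n=2m$ with $m$ odd and $k\equiv m\pmod n$. So $\Gamma^m$ exchanges the two members of $E(w)$, and by (1) it does the same for every $E(v)$, $v\in D$. Together with (2), this proves i).

A set $\{c,\Gamma^mc\}\subseteq C$ is preserved by $\Gamma^j$ exactly when $m$ divides $j$. So (1) and (2) give ii). In particular $m$ divides $|D|$. As $|D|$ is even, $n$ divides $|D|$, and tightness excludes $|D|=n$. □

We can now prove the main result.

**Theorem 1** Let $\Gamma$ be an anti-monotonic operator on a complete lattice, and let $C$ be any cycle. Either a finite Smyth-minimal class lies below $C$, or both of the following hold:

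1) there are cycles $C\sqsupseteq C_1\sqsupseteq C_2\sqsupseteq\cdots$ with $|C_i|=2m_i$, where $m_i$ is odd and properly divides $m_{i+1}$;

2) below all the $C_i$ lies a line $Z$ that is an antichain, and no other stable class, finite or infinite, lies below $Z$.

In particular, every gp-program has a Smyth-minimal stable class that is finite or countably infinite.

**Proof** Suppose $C$ is bottomless. Choose a tight cycle $C_1\sqsubseteq C$ by Lemma 2. Given $C_i$, which is not Smyth-minimal, choose a different cycle below it, and then a tight cycle $C_{i+1}$ below that one. By antisymmetry $C_{i+1}\ne C_i$. Lemma 3 now gives statement 1.

We next choose $x_i\in C_i$ so that, with $y_i=\Gamma^{m_i}x_i$,
$$x_i<x_{i+1}<y_{i+1}<y_i.\tag{3}$$
By Lemma 3 i), every $C_i$ has a member $x$ with $x<\Gamma^{m_i}x$. Take any such member of $C_1$ as $x_1$. Given $x_i$, take such a member $x$ of $C_{i+1}$. Again by Lemma 3 i), some $c\in C_i$ satisfies
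$$c<x<\Gamma^{m_{i+1}}x<\Gamma^{m_i}c.$$
Write $x_i=\Gamma^tc$. Here $t$ is even, since otherwise we would get $y_i<x_i$. Then $x_{i+1}=\Gamma^tx$ satisfies (3).

For $j\in\mathbb Z$, let $I_{i,j}$ be the closed order interval whose ends are the comparable elements $\Gamma^jx_i$ and $\Gamma^jy_i$. By (3) these intervals decrease with $i$. Their intersection $I_j$ is the non-empty interval from the supremum of the lower ends to the infimum of the upper ends. Moreover $\Gamma(I_j)\subseteq I_{j+1}$.

Order $\prod_{j\in\mathbb Z}I_j$ coordinatewise, reversing the order in the odd coordinates. This is a complete lattice, and the operator
$$(z_j)_j\mapsto(\Gamma z_{j-1})_j$$
is monotonic on it. A fixpoint is a sequence with $z_j\in I_j$ and $\Gamma z_j=z_{j+1}$. The set $Z$ of its terms is a stable class below every $C_i$.

Suppose $z_j\le z_l$. For each $i$, the lower end of $I_{i+1,j}$ is then at most the upper end of $I_{i+1,l}$. These ends are $\Gamma^{j'}x_{i+1}$ and $\Gamma^{l'}x_{i+1}$, where $j'\equiv j$ and $l'\equiv l$ modulo $m_{i+1}$. Lemma 3 ii), applied to $C_i$ and $C_{i+1}$, shows that $m_i$ divides $l'-j'$, and hence $l-j$. The $m_i$ are unbounded, so $j=l$. Thus $Z$ is a line and an antichain. Lemma 1, part 2, completes statement 2.

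For the last assertion, start from the cycle of any fixpoint of $\mathcal{SF}_P^2$. □

Theorem 1 yields a finite Smyth-minimal class whenever the sizes of cycles are bounded. A simple syntactic condition ensures this.

**Definition 5** Let $\neg(G':[\rho_1,\rho_2])$ occur in $P$, and let $G$ be a ground instance of $G'$. The pair $(G,\text{lower})$ is a *variable endpoint* of $P$ if $\rho_1$ contains an annotation variable. The pair $(G,\text{upper})$ is one if $\rho_2$ does. □

Annotation variables in heads and positive literals are not counted.

**Theorem 2** If a gp-program $P$ has at most one variable endpoint, then a finite Smyth-minimal class lies below each of its cycles.

**Proof** We have $h(G)\subseteq[c,d]$ iff $h(G)\subseteq[c,1]$ and $h(G)\subseteq[0,d]$. So $ff(P,h)$ is determined by tests of these two kinds, and passing more tests removes clauses. Only finitely many of the tests, say $t$, do not belong to the variable endpoint. Those that belong to it are linearly ordered by implication.

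If $h$ and $h'$ agree on the $t$ tests, one of them therefore passes every test that the other passes. Then one of $ff(P,h)$ and $ff(P,h')$ contains the other. Enlarging $Q$ increases $T_Q$ and its least fixpoint, so $\mathcal{SF}_P(h)$ and $\mathcal{SF}_P(h')$ are comparable. The range of $\mathcal{SF}_P$ is thus covered by $2^t$ chains. By Lemma 1, every cycle has at most $2^{t+1}$ members, which excludes statement 1 of Theorem 1. □

## 4 Programs without Finite Smyth-minimal Classes

We now show that the infinite alternative of Theorem 1 occurs. The following lemma lets us construct operators instead of programs. Subsets of $[0,1]^d$ carry the coordinatewise order; their suprema need not be coordinatewise.

**Lemma 4** Let $T\subseteq[0,1]^d$ be a complete lattice, and let $f:T\to T$ be anti-monotonic. Suppose the graph of $f$ is a finite union of pieces, each defined in $[0,1]^{2d}$ by finitely many conditions $\delta(V,W)=0$ or $\delta(V,W)>0$, where the $\delta$ are annotation functions. Then there is a gp-program $P$, using only these functions and $V\mapsto1-V$, and an order isomorphism between the periodic points of $f$ and those of $\mathcal{SF}_P$ that commutes with the operators. If no condition $\delta>0$ is used, $P$ has exactly $d$ variable endpoints.

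**Proof** The atoms are $a_1,\ldots,a_d,b_1,\ldots,b_d$ and $o$. For each $i$, include
$$b_i:[1-V_i,1]\leftarrow\neg(a_i:[V_i,1]).$$
For each piece and each $j$, include
$$a_j:[W_j,1]\leftarrow b_1:[1-V_1,1]\wedge\ldots\wedge b_d:[1-V_d,1]\wedge\Delta.$$
Here $\Delta$ contains $o:[\delta(V,W),1]$ for each condition $\delta=0$ of the piece, and $\neg(o:[\delta(V,W),1])$ for each condition $\delta>0$. The claim about variable endpoints is immediate.

For $x,y\in[0,1]^d$, let $\langle x,y\rangle$ be the formula function giving the ranges allowed by the constraints $Prob(a_i)\ge x_i$ and $Prob(b_i)\ge y_i$. Product distributions show that it assigns $[x_i,1]$ to $a_i$, $[y_i,1]$ to $b_i$, and $[0,1]$ to $o$. Hence $(x,y)\mapsto\langle x,y\rangle$ is an order embedding. By the form of the heads, all values of $\mathcal{SF}_P$ are of this kind.

Let $\mathcal{SF}_P\langle x,y\rangle=\langle x',y'\rangle$. The clause for $b_i$ survives exactly for $V_i>x_i$, so $y'_i=1-x_i$. (An empty supremum is $0$.) The literal $b_i:[1-V_i,1]$ then holds iff $x_i\le V_i$. Since $o$ has range $[0,1]$, the literals of $\Delta$ hold iff $(V,W)$ is in the piece. Therefore
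$$\mathcal{SF}_P\langle x,y\rangle=\langle g(x),\mathbf 1-x\rangle,\qquad g(x)=\sup\{f(v)\mid v\in T,\ x\le v\},$$
with the supremum taken coordinatewise.

Clearly $g=f$ on $T$. For any $x$, the members of $T$ above $g(x)$ are the upper bounds in $T$ of a subset of $T$. They have a least element $v$, so $g(g(x))=f(v)\in T$. Thus $g$ and $f$ have the same periodic points.

It follows that the periodic points of $\mathcal{SF}_P$ are the functions $\langle x,\mathbf 1-f^{-1}x\rangle$, where $x$ is periodic for $f$ and $f^{-1}x$ is its predecessor on its cycle. As $f^{-1}$ is anti-monotonic on periodic points, this correspondence is the required isomorphism. □

Both constructions below use nested squares. Let $\Lambda=[0,1]^2$. For integers $0\le a<b$, define
$$\pi^b_a(u,v)=\left(\frac{2a+1+u}{2b+1},\ \frac{2b-2a-1+v}{2b+1}\right).$$
The $b$ squares $\pi^b_a(\Lambda)$ lie in the interior of $\Lambda$, and points in different squares are incomparable. We call them the *children* of $\Lambda$. Children of other squares are obtained by scaling and translation. The *corners* of a square will mean only its least and greatest points.

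**Theorem 3** Let $1=m_0,m_1,m_2,\ldots$ be a computable sequence of odd numbers, each properly dividing the next. There is a gp-program with exactly two variable endpoints whose cycles are precisely $C_0\sqsupseteq C_1\sqsupseteq\cdots$, with $|C_n|=2m_n$. It has no finite Smyth-minimal class.

**Proof** We define squares $Q(n,r)$ of depth $n$, for residues $r$ modulo $m_n$. Let $Q(0,0)=\Lambda$. Give $Q(n,r)$ exactly $m_{n+1}/m_n$ children, and label them in order by the residues modulo $m_{n+1}$ that reduce to $r$. A square of depth $n$ has side at most $7^{-n}$.

Let $T$ consist of all corners and all limit points of nested sequences of squares. This set is compact. The points of $T$ in a square are its two corners and points in its children. By considering the deepest square containing two distinct points $s,t\in T$, we obtain:

(4) $s<t$ iff $s$ is the lower corner of a square containing $t$, or $t$ is the upper corner of a square containing $s$.

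To see that $T$ is a complete lattice, let $s,t$ be incomparable. They lie in different children of a square $Q$. The only common upper bound in $T\cap Q$ is the upper corner of $Q$. An upper bound in $T\setminus Q$ is, by (4), the upper corner of an ancestor of $Q$. So $s$ and $t$ have a join in $T$. Also $T$ has a least element and, being compact, contains the coordinatewise supremum of each non-empty directed subset. Hence it is complete.

Let $f$ send the lower and upper corners of $Q(n,r)$ to the upper and lower corners of $Q(n,r+1)$, respectively. Let it send the point of $\bigcap_nQ(n,r_n)$ to the point of $\bigcap_nQ(n,r_n+1)$. Then $f$ maps $T\cap Q(n,r)$ into $Q(n,r+1)$, so it is anti-monotonic by (4).

The limit points are not periodic, because the $m_n$ are unbounded. Since $m_n$ is odd, the corners of depth $n$ form a single cycle of size $2m_n$. Each of these cycles lies below the preceding one.

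Finally, $f$ is continuous: corners are isolated in $T$, and the sets $T\cap Q(n,r)$ containing a limit point form a neighbourhood basis at that point. So the graph of $f$ is compact. It is the zero set of the function $\delta$ giving the distance to the graph in the maximum norm. Using only the pairs $(s,f(s))$ with $s$ a corner of depth at most $n$ changes $\delta$ by at most $7^{-n}$. Thus $\delta$ is computable, and Lemma 4 applies with $d=2$. □

Hence the bound in Theorem 2 cannot be raised, and every computable sequence of sizes allowed by Theorem 1 occurs.

## 5 Programs with Affine Annotations

The annotation function in Theorem 3 encodes the whole infinite construction. We now show that linear arithmetic is enough to produce the same behaviour.

**Definition 6** 1) A gp-program is *affine* if its annotation constants are rational and its annotation functions have the form $\min(1,\max(0,\ell))$, where $\ell$ is affine with rational coefficients.

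2) A set is *semilinear* if it is a finite union of solution sets of finite systems of weak and strict rational linear inequalities. A map is semilinear if its graph is. □

The clipped value of $\ell$ is zero iff $\ell\le0$, and positive iff $\ell>0$. So for semilinear $f$, Lemma 4 effectively produces an affine program.

### 5.1 A Ternary Counter

We regard a point of $\Lambda$ as a stack. For a digit $a\in\{0,1,2\}$, write $aX$ for $\pi^3_a(X)$. Let $\bot=(0,0)$ and $\top=(1,1)$, and let $\varepsilon$ range over these two points. Write $\boldsymbol\varepsilon=(\varepsilon,\varepsilon,\varepsilon)$.

A point has *type* $a$ if it lies in $a\Lambda$. A point in none of the three squares has type $\top$ if it is above some point of one of them, and type $\bot$ otherwise. Order the types by $\bot<a<\top$, with the digits incomparable. The type is a monotonic function of the point, since the squares are order-convex and mutually incomparable.

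We obtain the following *case rule*. A function defined by cases on a type is monotonic if its digit branches are monotonic, and its $\bot$ and $\top$ branches are constants bounding all branches from below and above.

The counter uses three stacks $(X,K,Y)$. The middle one holds the digits, with each run of 0s or of 2s shortened to a single digit. The outer ones hold the run lengths, so that exchanging them performs a carry of any length in one step. On the outer stacks we write $\mathsf sX$ for $0X$ ("same run") and $\mathsf eX$ for $1X$ ("end of run").

**Lemma 5** There are a semilinear anti-monotonic operator $f$ on $\Lambda^3$ and points $x_n,y_n$, $n\ge0$, such that:

i) $x_n\le x_{n+1}\le y_n$;

ii) $f^{3^n}$ exchanges $x_n$ and $y_n$, and $x_n$ has least period $2\cdot3^n$;

iii) every cycle of $f$ contains some $x_n$.

**Proof** Define $H:\Lambda^2\to\Lambda^2$ by the following table.

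| $K$ | further condition | $H(K,X)$ |
|---|---|---|
| $0K'$ | $X=\mathsf sX'$ | $(1K,X')$ |
| $0K'$ | $X=\mathsf eX'$ | $(1K',X')$ |
| $0K'$ | $X$ has type 2 | $(1\bot,\bot)$ |
| $0K'$ | $X$ has type $\varepsilon$ | $(1\varepsilon,\varepsilon)$ |
| $1K'$ | $K'$ has type 2 | $(K',\mathsf sX)$ |
| $1K'$ | $K'$ has type 0 or 1 | $(2K',\mathsf eX)$ |
| $1K'$ | $K'$ has type $\varepsilon$ | $(2\varepsilon,\varepsilon)$ |
| type 2 | none | $(\bot,\bot)$ |
| type $\varepsilon$ | none | $(\varepsilon,\varepsilon)$ |

Put
$$N(X,K,Y)=\begin{cases}(Y,K^*,X^*)&\text{if $K$ has type 0 or 1, where }(K^*,X^*)=H(K,X),\\ (Y,0K^*,X^*)&\text{if }K=2K',\text{ where }(K^*,X^*)=H(K',X),\\ \boldsymbol\varepsilon&\text{if $K$ has type }\varepsilon.\end{cases}$$
By the case rule, $H$ and $N$ are monotonic.

The reflection $\overline{(u,v)}=(1-v,1-u)$ is an order-reversing involution with $\overline{aX}=a\overline X$. Extend it componentwise to triples, and define $f(z)=N(\overline z)$. This operator is semilinear and anti-monotonic. If the middle stack has a digit type, $f$ increases that digit by 1 modulo 3. Otherwise the value of $f$ is some $\boldsymbol\varepsilon$.

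Let $R$ consist of the two triples $\boldsymbol\varepsilon$ and all triples whose middle stack has a digit type. All values of $N$ lie in $R$. We define maps $\Phi_a:R\to R$, which prefix the digit $a$ to the counter. Let $\Phi_1(X,K,Y)=(Y,1K,X)$. When $K$ has a digit type, let
$$\Phi_0(X,K,Y)=\begin{cases}(\mathsf sX,K,Y)&K\text{ of type }0,\\(\mathsf eX,0K,Y)&\text{otherwise,}\end{cases}\qquad\Phi_2(X,K,Y)=\begin{cases}(X,K,\mathsf sY)&K\text{ of type }2,\\(X,2K,\mathsf eY)&\text{otherwise.}\end{cases}$$
For every $a$, let $\Phi_a(\boldsymbol\varepsilon)=(\varepsilon,a\varepsilon,\varepsilon)$. These maps commute with reflection. The map $\Phi_0$ is monotonic by the case rule. It is also injective, since the type of the first stack identifies the branch.

On $R$ we have
$$N\Phi_0=\Phi_1,\qquad N\Phi_1=\Phi_2,\qquad N\Phi_2=\Phi_0N.\tag{5}$$
The first identity is read from rows 1, 2 and 4 of the table, and the second from rows 5 to 7. For the third, evaluate both sides at $(X,K,Y)$.

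- If $K$ has type 0 or 1, let $(K^*,X^*)=H(K,X)$. Then $K^*$ has type 1 or 2, and both sides equal $(\mathsf eY,0K^*,X^*)$.
- If $K=2K'$, let $(K^*,X^*)=H(K',X)$. Both sides equal $(\mathsf sY,0K^*,X^*)$.
- At $\boldsymbol\varepsilon$, both sides equal $(\varepsilon,0\varepsilon,\varepsilon)$.

From (5) we get $f\Phi_0(z)=\Phi_1(\overline z)$, $f\Phi_1(z)=\Phi_2(\overline z)$ and $f\Phi_2(z)=\Phi_0(fz)$. Hence
$$f^3\Phi_0=\Phi_0f.\tag{6}$$
Any period of $\Phi_0(z)$ is divisible by 3, because of the middle digit. By (6) and injectivity, $\Phi_0(z)$ is periodic iff $z$ is, and its least period is three times that of $z$.

Let $x_0$ and $y_0$ be the least and greatest triples, which $f$ exchanges. Put $x_n=\Phi_0^n(x_0)$ and $y_n=\Phi_0^n(y_0)$. Then ii) follows by induction. Applying $\Phi_0^n$ to $x_0\le x_1\le y_0$ gives i).

We prove iii) by induction on the size of the cycle. On a cycle other than $\{x_0,y_0\}$, every middle stack has a digit type. So the cycle contains a triple $z=(Y,1K,X)$. If $K$ has a digit type, then $z\in\Phi_1(R)$ and $f^2z\in\Phi_0(R)$. Otherwise $fz=(\overline X,2\varepsilon,\varepsilon)$ for some $\varepsilon$, and $f^2z=\Phi_0(\overline{\boldsymbol\varepsilon})$. In both cases the cycle contains some $\Phi_0(w)$. Then $w$ lies on a shorter cycle, which contains some $x_n$. By (6), the original cycle contains $x_{n+1}$. □

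**Theorem 4** There is an affine gp-program whose cycles are precisely $C_0\sqsupseteq C_1\sqsupseteq\cdots$, with $|C_n|=2\cdot3^n$. It has no finite Smyth-minimal class.

**Proof** By Lemmas 1 and 5, the cycles of $f$ have this form. Apply Lemma 4. □

### 5.2 Deciding Whether a Finite Class Suffices

We use two classical results. The first-order theory of the ordered field of reals is decidable and has effective quantifier elimination [11]. The problem of whether a computable tree of finite sequences of natural numbers has an infinite path is $\Sigma^1_1$-complete [9].

**Theorem 5** The set of affine gp-programs that have a finite Smyth-minimal stable class is $\Sigma^1_1$-complete under many-one reductions. In contrast, it is decidable whether an affine gp-program has a stable formula function.

**Proof** *Upper bounds.* A formula function can be coded by a finite tuple of reals. Quantifying over annotation variables and world probabilities gives a first-order definition of $(h,g)\mapsto T_{ff(P,h)}(g)$. Being the least fixpoint is also a first-order condition. So the graph of $\mathcal{SF}_P$ is effectively definable over the reals, and the existence of a fixpoint is decidable.

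For positive integers $p,q$ we can compute a quantifier-free formula $\varphi_{p,q}(h)$ saying that $h$ has least period $p$ and that no other cycle of size $q$ lies below its cycle. The truth of this formula is arithmetical in $p$, $q$ and $h$. A finite Smyth-minimal class exists iff $\exists h\,\exists p\,\forall q\,\varphi_{p,q}(h)$, which is a $\Sigma^1_1$ condition.

*Hardness.* Let a computable tree be given. Every $r\in(0,1]$ has a unique binary expansion $0^{n_1}1\,0^{n_2}1\cdots$ with infinitely many 1s. In this way the numbers $r$ code all infinite sequences $(n_1,n_2,\ldots)$. Construct a counter machine that reads the expansion and halts when it finds a prefix of the sequence outside the tree.

Represent a configuration by a rational code in $[0,1]$ for the control state, a parity bit, and registers in $(0,1]$ for the counters, the unread input $u$, and a clock. A counter value $n$ is stored as $c=2^{-n}$. Increment is $c\mapsto c/2$, decrement is $c\mapsto\min(1,2c)$, and the zero test is $c=1$. Reading gives bit 0 and replaces $u$ by $2u$ if $u\le1/2$. Otherwise it gives bit 1 and replaces $u$ by $2u-1$. Let $\Omega$ be the semilinear set of all such tuples, including those that represent no actual configuration.

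Define $M_r:\Omega\to\Omega$ as follows. In the halting state with parity 0, it resets to the initial configuration, with input $r$, parity 0 and clock 1. In all other cases it executes one instruction (or idles, if halted), flips the parity, and halves the clock. This map is semilinear jointly in $r$ and the configuration.

Because of the clock, every periodic orbit includes a reset. Hence $M_r$ has no periodic point if $r$ codes a path. Otherwise it has exactly one periodic orbit. That orbit has odd length, since it consists of one reset and an even number of other steps.

For $A\subseteq[0,1]^k$ with $k\ge1$ and a complete lattice $T\subseteq[0,1]^d$, let $A\otimes T$ consist of the points $(a,\mathbf 1-a,t)$, abbreviated $(a,t)$, together with the all-0 and all-1 vectors $\mathbf 0,\mathbf 1$. Points with different $a$ are incomparable, so this is a complete lattice. On
$$(0,1]\otimes(\Omega\otimes\Lambda^3)$$
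define $\Gamma$ to exchange $\mathbf 0$ and $\mathbf 1$, to exchange $(r,\mathbf 0)$ and $(r,\mathbf 1)$, and to send $(r,\omega,z)$ to $(r,M_r\omega,fz)$, with $f$ from Lemma 5. This operator is semilinear and anti-monotonic. Its cycles are of three kinds.

i) The cycle $\{\mathbf 0,\mathbf 1\}$ is not Smyth-minimal, since all other cycles lie below it.

ii) Consider a cycle of triples. By Lemma 5 it contains some $(r,\omega,x_n)$, where $\omega$ has an odd period $l$ under $M_r$. Applying $\Gamma^{l3^n}$ shows that it also contains $(r,\omega,y_n)$. The different cycle through $(r,\omega,x_{n+1})$ lies below it by Lemma 1. So it is not Smyth-minimal.

iii) The other cycles below $\{(r,\mathbf 0),(r,\mathbf 1)\}$ are exactly the cycles of triples with first entry $r$. So this cycle is Smyth-minimal iff $M_r$ has no periodic point, that is, iff $r$ codes a path.

Thus a finite Smyth-minimal class exists iff the tree has an infinite path. Lemma 4 converts $\Gamma$ effectively into an affine gp-program. □

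## 6 Discussion

The closest earlier results are the existence theorems for stable classes in [1, 7, 8]. They rest on the fact, attributed in [7] to Yablo and Fitting, that an anti-monotonic operator has an oscillating pair. Baral and Subrahmanian [2] identified the Hoare-minimal class of a classical program with its well-founded semantics. More recently, Trinh, Soliman, Fages and Benhamou [13] treated the existence of inclusion-minimal stable classes for arbitrary normal logic programs. Theorem 1 applies to the Gelfond–Lifschitz operator of such programs, with or without function symbols, and gives an inclusion-minimal class that is Smyth-minimal as well. We know of no earlier proof of this, and of no earlier example of a gp-program without a finite Smyth-minimal class.

Regular models [14] and approximation fixpoint theory [4] work with pairs of interpretations, and in this way avoid long cycles. The maximality argument in Lemma 2 adapts the usual existence argument for regular models to higher iterates. Pairs alone do not answer our question. In Theorem 4 there is just one cycle of size at most two, and infinitely many cycles lie below it.

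Our constructions also draw on familiar ideas. Nested periodic sets converging to an adding machine are classical in one-dimensional dynamics [3]. What Lemma 3 adds is that order alone forces this structure, with odd multipliers. The simulation of stacks and counters by piecewise affine maps is standard; see [6]. The counter of Lemma 5 was suggested by the Tower of Hanoi with adjacent moves and by real-time counting [10].

In Theorem 1 the infinite class is minimal among all stable classes, whereas the finite class is compared only with cycles, as in [7]. For general lattices this difference is unavoidable.

**Example 2** Take two incomparable copies $\{0,1\}\times(0,1)$ of the open unit interval, and add a bottom and a top. Let $\Gamma$ exchange the added points, and put
$$\Gamma(0,t)=(1,1-t),\qquad\Gamma(1,t)=(0,\sqrt{1-t}).$$
Since $\Gamma^2(0,t)=(0,\sqrt t)$, the added points form the only cycle. The other points fall into uncountably many lines, each cofinal in both copies. Every line lies below every stable class. So every stable class has a different one below it. □

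## 7 Conclusions

We have strengthened the existence theorem for stable classes of gp-programs to the existence of Smyth-minimal classes, finite or countable. A finite one exists unless the program has an infinite descending sequence of cycles whose sizes are repeatedly multiplied by odd factors. One variable endpoint cannot produce such a sequence, but two can. For affine programs, the existence of a finite Smyth-minimal class is $\Sigma^1_1$-complete.

Our affine examples use more than two variable endpoints, and we do not know the least number they require. It would also be useful to find other syntactic conditions that exclude the infinite alternative of Theorem 1.
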